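\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{On the triple law for fluid queues with local time input:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Konstantopoulos, Kyprianou and Salminen found the joint law of the busy period,
the idle period and the peak content of a stable fluid queue fed by a local
time whose inverse is a subordinator with drift less than one. Their theorem is
an exit identity for a spectrally negative L\'evy process of bounded variation
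with positive drift coefficient. We prove it, for the whole range of parameters,
by stopping one martingale and using the uniqueness of Laplace transforms.
No exit or resolvent formula is assumed, and we use no Wiener--Hopf
factorisation, excursion theory, change of measure or analytic continuation.
\end{abstract}

\section{Introduction}
\label{intro}

Let $L$ be the local time at zero of a stationary c\`adl\`ag strong Markov
process $X$, viewed as a stationary random measure on $\R$ with rate
$\mu\in(0,1)$. A buffer which receives $L$ and is drained at unit speed has
content
\begin{equation}
\label{Q}
Q_t=\sup_{s\le t}\{L(s,t]-(t-s)\},\qquad t\in\R .
\end{equation}
The maximal intervals of positive length on which $Q$ vanishes are the idle
periods, and the intervals between them are the busy periods. Write $P_d$ for
the Palm probability under which a busy period begins at time $0$. Let $B$ be
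the length of this busy period, $Q^*$ the supremum of $Q$ over it, and $I$ the
length of the idle period that comes next. Put
\begin{equation}
\label{Lambda}
L^{-1}_u:=\inf\{t>0:\ L[0,t]>u\},\qquad \Lambda_u:=u-L^{-1}_u,\qquad u\ge0 .
\end{equation}
Only two features of the model will matter.
\begin{itemize}\em
\item[{\bf (H1)}] Under $P_d$, the process $L^{-1}$ is a subordinator whose
drift is less than $1$.
\item[{\bf (H2)}] $E_d L^{-1}_1>1$.
\end{itemize}
This is the framework of Konstantopoulos, Kyprianou and Salminen \cite{KKS}.
The drift condition is their assumption (A5), and (H2) is their (A4), the mean
being $1/\mu$. The subordinator property comes from the regeneration of $(X,L)$
at the zeros of $X$, which is the content of their (A1)--(A3). Indeed, if a busy
period begins at the stopping time $d$, then $L$ charges every interval
$[d,d+\epsilon)$, so $X_d=0$ by right continuity. The inverse local time issued
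from $d$ is therefore a subordinator \cite[Chap.\ IV]{BER}, independent of $d$
and with a fixed law. The averaging over $d$ that defines $P_d$ leaves this law
unchanged.

Such queues were studied in \cite{MNS}, \cite{KoSa} and \cite{KKSS}. The main
result of \cite{KKS}, Theorem 1 there, gives the law of $(B,I,Q^*)$ through a
scale function of $\Lambda$. Its proof applies the two-sided exit formula
\cite[Thm.\ 8.1]{K} under an exponentially tilted measure, and then removes a
restriction on the parameters by analytic continuation. Most of the work lies in
the exit formula, which goes back to \cite{T}, \cite{E}, \cite{S}, \cite{R} and
\cite{B97}. Its standard proof uses the Wiener--Hopf factorisation and another
change of measure; see \cite[Chap.\ 8]{K} and \cite{KKR}. Other routes use
martingales of the reflected process \cite{KP}, \cite{NY}, or potential
densities \cite{P}. Ivanovs and Palmowski \cite{IP} obtain a Markov additive
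version of the identity of \cite{KKS} from occupation densities and two-sided
reflection.

The argument closest to ours is that of Loeffen \cite{L}; see also \cite{AGV}.
He writes Dynkin's formula at the exit time from an interval, and substitutes
into it two known results: the formula for exit at the upper end, and Suprun's
formula \cite{S} for the resolvent. The point of this paper is that neither has
to be known. Dynkin's formula for exponential functions, taken for large
exponents, determines both quantities, and the same equation then gives the
theorem.

The theorem is proved in Section \ref{triple}. It needs only Lemmas
\ref{start} and \ref{scale}, two elementary classical facts whose proofs we
include. Lemma \ref{queue} translates the result to the queue.

\section{The reflected process and the L\'evy process}
\label{reflected}

By (H1), the process $\Lambda$ has the form
\begin{equation}
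\label{BV}
\Lambda_t=\delta t-S_t,\qquad
\text{$\delta>0$,\quad $S$ a subordinator without drift or killing.}
\end{equation}
We write $\PP_0$ for the law of any process of this form, and $(\GG_t)$ for its
natural filtration, augmented as usual. Define
\[
\sigma:=\inf\{t>0:\ \Lambda_t<0\},\qquad
\tau_x:=\inf\{t>0:\ \Lambda_t>x\},\quad x\ge0 .
\]
The first lemma is well known; compare \cite[Chap.\ III and VII]{BER}.

\begin{lemma}
\label{start}
Assume \eqref{BV}. Almost surely, $\Lambda_h>0$ for all small $h>0$. Almost
surely on $\{\sigma<\infty\}$, we have $\Lambda_{\sigma+h}>\Lambda_\sigma$ for
all small $h>0$, and $\Lambda_\sigma<0$.
\end{lemma}

\begin{proof}
A nondecreasing function that is the sum of its jumps has derivative zero almost
everywhere. By Fubini's theorem there is then a nonrandom $s$ such that
$(S_{s+h}-S_s)/h\to0$ a.s.\ as $h\downarrow0$. The increments are stationary, so
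we may take $s=0$, and $\Lambda_h/h\to\delta>0$. This is the first claim, and
the strong Markov property gives the second. If $\Lambda_\sigma\ge0$, then
$\Lambda$ stays nonnegative for a while after $\sigma$, contrary to the
definition of $\sigma$.
\end{proof}

As $\Lambda$ has no upward jumps, $\Lambda_{\tau_x}=x$ when $\tau_x<\infty$.
Hence $\sigma\ne\tau_x$ a.s., unless both are infinite. For $x>0$, Lemma
\ref{start} and the strong Markov property also show that $\tau_x$ is a.s.\ the
first hitting time of $\{x\}$, which is how it is described in \cite{KKS}.

The next lemma is the reflection of the graph of $L$ in the diagonal, as in
\cite[\S2]{KKS}. It is not used in the proof of Theorem \ref{main}.

\begin{lemma}
\label{queue}
Assume (H1) and (H2). Then, $P_d$-a.s.,
\[
B=\sigma,\qquad I=-\Lambda_\sigma,\qquad Q^*=\sup_{u<\sigma}\Lambda_u .
\]
In particular, for each $x\ge0$, the events $\{Q^*\le x\}$ and
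$\{\sigma<\tau_x\}$ agree a.s.
\end{lemma}

\begin{proof}
Let $\ell(t):=L[0,t]$. Since $Q_{0-}=0$, formula \eqref{Q} gives
\[
Q_t=\ell(t)-t-\min\Big\{0,\inf_{0\le s\le t}(\ell(s)-s)\Big\},\qquad t\ge0 .
\]
Since $\ell$ is nondecreasing and right continuous,
\begin{equation}
\label{inv}
L^{-1}_u<t\ \Longrightarrow\ \ell(t)>u\ \Longrightarrow\
L^{-1}_u\le t\ \Longrightarrow\ \ell(t)\ge u .
\end{equation}
By (H2) and the law of large numbers, $\sigma<\infty$. Put
$D:=L^{-1}_\sigma=\sigma-\Lambda_\sigma$, so that $0<\sigma<D$ by Lemma
\ref{start}.

For $t<\sigma$ we have $L^{-1}_t\le t$, hence $\ell(t)\ge t$. For $t<D$ we have
$\ell(t)\le\sigma$. Thus $\ell=\sigma$ on $[\sigma,D)$, and
\[
Q_t=\ell(t)-t\quad\text{on }[0,\sigma],\qquad Q_t=0\quad\text{on }[\sigma,D).
\]
If $Q$ vanished on an open subinterval of $[0,\sigma]$, so would $\Lambda$,
whereas $\Lambda$ has derivative $\delta$ almost everywhere. So the first idle
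period begins at $\sigma$. It ends at $D$: for small $h>0$, Lemma \ref{start}
gives $L^{-1}_{\sigma+h}<D+h$, hence $L[D,D+h]>h$ and $Q_{D+h}>0$.

It remains to compare the suprema, again using \eqref{inv}. If $u<\sigma$, then
$t:=L^{-1}_u<\sigma$ and $\Lambda_u\le\ell(t)-t=Q_t$. Conversely, let $t<\sigma$
with $Q_t>0$, and let $0\le u<\ell(t)$. Then $u<\sigma$ and $\Lambda_u\ge u-t$,
and $u-t$ tends to $Q_t$ as $u\uparrow\ell(t)$.
\end{proof}

\section{The triple law}
\label{triple}

Let $\Pi$ be the L\'evy measure of $S$. For $\theta\ge0$ we have
$\E_0e^{\theta\Lambda_t}=e^{t\psi(\theta)}$, where
\[
\psi(\theta)=\delta\theta-\int_{(0,\infty)}(1-e^{-\theta y})\,\Pi(dy).
\]
The function $\psi$ is continuous and $\psi(\theta)/\theta\to\delta$ as
$\theta\to\infty$. So, for $\alpha\ge0$, the equation $\psi(\theta)=\alpha$ has
a largest root $\Phi(\alpha)$, beyond which $\psi>\alpha$. The scale function
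$W^{(\alpha)}$ is specified by three requirements: it vanishes on $(-\infty,0)$,
its restriction to $[0,\infty)$ is continuous and nondecreasing, and
\begin{equation}
\label{W}
\int_0^\infty e^{-\theta y}W^{(\alpha)}(y)\,dy=\frac1{\psi(\theta)-\alpha},
\qquad\theta>\Phi(\alpha).
\end{equation}
There is at most one such function, by the uniqueness theorem for Laplace
transforms \cite[\S XIII.1]{F}: \emph{two positive measures on $[0,\infty)$
coincide if their Laplace transforms are finite and equal for all large
arguments.}

The existence of $W^{(\alpha)}$ is often deduced from fluctuation theory. Under
\eqref{BV}, the classical Pollaczek--Khinchine series is enough; compare
\cite{T} and \cite{CKS}.

\begin{lemma}
\label{scale}
Assume \eqref{BV}. For every $\alpha\ge0$ the function $W^{(\alpha)}$ exists,
and $W^{(\alpha)}(0)=1/\delta$.
\end{lemma}

\begin{proof}
Let $k(y):=(\alpha+\Pi(y,\infty))/\delta$ for $y>0$, and let $\hat k$ be its
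Laplace transform. Then $\psi(\theta)-\alpha=\delta\theta(1-\hat k(\theta))$ for
$\theta>0$, so $\hat k(\theta)<1$ for $\theta>\Phi(\alpha)$. Summing a geometric
series shows that
\begin{equation}
\label{series}
W^{(\alpha)}(x):=\frac1\delta\Big(1+\int_0^x\sum_{n\ge1}k^{*n}(y)\,dy\Big),
\qquad x\ge0,
\end{equation}
satisfies \eqref{W}. This function is nondecreasing and has a finite transform,
so it is finite. Being an indefinite integral, it is continuous.
\end{proof}

We can now state and prove Theorem 1 of \cite{KKS}.

\begin{theorem}
\label{main}
Let $\Lambda$ be any process of the form \eqref{BV}. For all
$\alpha,\beta,x\ge0$,
\begin{equation}
\label{H}
\E_0\big[e^{-\alpha\sigma+\beta\Lambda_\sigma}\1(\sigma<\tau_x)\big]
=1-\frac1\delta\,
\frac{1+(\alpha-\psi(\beta))\int_0^xe^{-\beta y}W^{(\alpha)}(y)\,dy}
{e^{-\beta x}W^{(\alpha)}(x)} .
\end{equation}
\end{theorem}

\begin{proof}
Call the left-hand side $H$. Put $W:=W^{(\alpha)}$, $T:=\sigma\wedge\tau_x$, and
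\[
p:=\E_0\big[e^{-\alpha\tau_x}\1(\tau_x<\sigma)\big],\qquad
U(dy):=\E_0\int_0^Te^{-\alpha t}\1(\Lambda_t\in dy)\,dt .
\]
The measure $U$ lives on $[0,x]$. Recall that $\Lambda_T=x$ if $\tau_x<\sigma$,
and that $\Lambda_T<0$ if $\sigma<\tau_x$.

\emph{Stopping.} Let $\theta\ge0$ and $Y_t:=e^{-\alpha t+\theta\Lambda_t}$. Since
$\E_0[Y_t\mid\GG_s]=Y_se^{(\psi(\theta)-\alpha)(t-s)}$ for $s\le t$, the process
$Y_t-(\psi(\theta)-\alpha)\int_0^tY_s\,ds$ is a martingale. Hence
\[
\E_0Y_{T\wedge t}=1+(\psi(\theta)-\alpha)\,\E_0\int_0^{T\wedge t}Y_s\,ds ,
\]
and $Y\le e^{\theta x}$ up to and including time $T$. The case $\alpha=0$,
$\psi(\theta)>0$, in which $Y\ge1$ before $T$, shows that $\E_0T<\infty$. So, for
any $\alpha$, dominated convergence gives
\begin{equation}
\label{dynkin}
\E_0\big[e^{-\alpha T+\theta\Lambda_T}\big]
=1+(\psi(\theta)-\alpha)\int e^{\theta y}\,U(dy),\qquad\theta\ge0 .
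\end{equation}

\emph{Inversion.} For $\theta>\Phi(\alpha)$ and $z\in\R$, \eqref{W} says that
\[
\frac{e^{\theta z}}{\psi(\theta)-\alpha}=\int_\R e^{\theta y}\,W(z-y)\,dy .
\]
Divide \eqref{dynkin} by $\psi(\theta)-\alpha$, and use this with $z=\Lambda_T$
and with $z=0$. The result is that $e^{\theta y}$ has the same finite integral
against the two sides of
\begin{equation}
\label{key}
\E_0\big[e^{-\alpha T}W(\Lambda_T-y)\big]\,dy=W(-y)\,dy+U(dy).
\end{equation}
Both sides are positive measures on $(-\infty,x]$. The uniqueness theorem,
applied in the variable $x-y$, therefore proves \eqref{key}.

We read \eqref{key} on each side of the origin. On $y\ge0$, the measure
$W(-y)\,dy$ vanishes and paths with $\Lambda_T<0$ contribute nothing. So
\begin{equation}
\label{U}
U(dy)=p\,W(x-y)\,dy\quad\text{on }[0,x].
\end{equation}
On $y<0$ it is $U$ that vanishes. So
$\E_0[e^{-\alpha T}W(\Lambda_T+\epsilon)]=W(\epsilon)$ for almost every
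$\epsilon>0$. Let $\epsilon\downarrow0$ through such values. Since $W$ is right
continuous on $\R$ and $\Lambda_T\le x$, bounded convergence gives
\begin{equation}
\label{p}
p\,W(x)=\E_0\big[e^{-\alpha T}W(\Lambda_T)\big]=W(0)=1/\delta .
\end{equation}

\emph{Substitution.} Take $\theta=\beta$ in \eqref{dynkin} and insert \eqref{U}:
\[
H+pe^{\beta x}
=1+(\psi(\beta)-\alpha)\,pe^{\beta x}\int_0^xe^{-\beta y}W(y)\,dy .
\]
With $p=1/(\delta W(x))$ from \eqref{p}, this is \eqref{H}.
\end{proof}

Lemma \ref{queue} turns the theorem into the statement about the queue made in
\cite{KKS}.

\begin{corollary}[Law of $(B,I,Q^*)$]
\label{cor}
Assume (H1) and (H2). For all $\alpha,\beta,x\ge0$, the expectation
$E_d[e^{-\alpha B-\beta I}\1(Q^*\le x)]$ equals the right-hand side of
\eqref{H}. In particular, $P_d(Q^*>x)=1/(\delta W^{(0)}(x))$.
\end{corollary}

\begin{remark}
Without stopping, $\E_0\int_0^\infty Y_t\,dt$ is finite only when
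$\psi(\theta)<\alpha$, whereas \eqref{W} holds when $\psi(\theta)>\alpha$. The
two transforms have no common domain and cannot be compared directly. Stopping
at $T$ bounds $\Lambda$ from above, so \eqref{dynkin} holds for every
$\theta\ge0$. It can then be used both for large $\theta$ and for
$\theta=\beta$. This is why no factorisation or continuation is needed.
\end{remark}

\begin{remark}
Start the process \eqref{BV} from $a\in[0,x]$ instead of $0$. The term $1$ in
\eqref{dynkin} becomes $e^{\theta a}$, and $W(-y)$ in \eqref{key} becomes
$W(a-y)$. Reading \eqref{key} on the two sides of the origin now gives
\[
p=\frac{W(a)}{W(x)},\qquad
U(dy)=\Big(\frac{W(a)}{W(x)}\,W(x-y)-W(a-y)\Big)dy\quad\text{on }[0,x].
\]
These are the bounded variation cases of the exit and resolvent formulae of
\cite{S} and \cite{B97}, which serve as inputs in \cite{L}.
\end{remark}

\section{Example: On--off input}

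Let $X$ be the Markov chain on $\{0,1\}$ that leaves $0$ at rate $\lambda$ and
leaves $1$ at rate $b$, and let $L(dt)=c\,\1(X_t=0)\,dt$ with $c>1$. Then
$\delta=1-1/c$ and $\Pi(y,\infty)=(\lambda/c)e^{-by}$. With $r:=\lambda/(c-1)$,
condition (H2) reads $r>b$, which we assume. For $\alpha=0$ we have
$k(y)=re^{-by}$, and the sum in \eqref{series} equals $re^{(r-b)y}$. Corollary
\ref{cor} yields the familiar ruin-type formula
\[
P_d(Q^*>x)=\frac{r-b}{re^{(r-b)x}-b},\qquad x\ge0 .
\]

\begin{thebibliography}{99}

\bibitem{AGV}
{\sc Avram, F., Grahovac, D. and Vardar-Acar, C.} (2020).
The $W,Z$ scale functions kit for first passage problems of spectrally negative
L\'evy processes, and applications to control problems.
{\em ESAIM Probab. Stat.} {\bf 24}, 454--525.

\bibitem{BER}
{\sc Bertoin, J.} (1996).
{\em L\'evy Processes.} Cambridge University Press.

\bibitem{B97}
{\sc Bertoin, J.} (1997).
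Exponential decay and ergodicity of completely asymmetric L\'evy processes in a
finite interval. {\em Ann. Appl. Probab.} {\bf 7}, 156--169.

\bibitem{CKS}
{\sc Chan, T., Kyprianou, A. E. and Savov, M.} (2011).
Smoothness of scale functions for spectrally negative L\'evy processes.
{\em Probab. Theory Related Fields} {\bf 150}, 691--708.

\bibitem{E}
{\sc Emery, D. J.} (1973).
Exit problem for a spectrally positive process.
{\em Adv. Appl. Probab.} {\bf 5}, 498--520.

\bibitem{F}
{\sc Feller, W.} (1971).
{\em An Introduction to Probability Theory and Its Applications}, Vol.\ II,
2nd edn. Wiley, New York.

\bibitem{IP}
{\sc Ivanovs, J. and Palmowski, Z.} (2012).
Occupation densities in solving exit problems for Markov additive processes and
their reflections. {\em Stochastic Process. Appl.} {\bf 122}, 3342--3360.

\bibitem{KKS}
{\sc Konstantopoulos, T., Kyprianou, A. E. and Salminen, P.} (2010).
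On the excursions of reflected local time processes and stochastic fluid queues.
arXiv:1006.2120.

\bibitem{KKSS}
{\sc Konstantopoulos, T., Kyprianou, A. E., Salminen, P. and Sirvi\"o, M.} (2008).
Analysis of stochastic fluid queues driven by local-time processes.
{\em Adv. Appl. Probab.} {\bf 40}, 1072--1103.

\bibitem{KoSa}
{\sc Kozlova, M. and Salminen, P.} (2004).
Diffusion local time storage.
{\em Stochastic Process. Appl.} {\bf 114}, 211--229.

\bibitem{KKR}
{\sc Kuznetsov, A., Kyprianou, A. E. and Rivero, V.} (2012).
The theory of scale functions for spectrally negative L\'evy processes.
In {\em L\'evy Matters II}, Lecture Notes in Math.\ 2061, Springer, 97--186.

\bibitem{K}
{\sc Kyprianou, A. E.} (2006).
{\em Introductory Lectures on Fluctuations of L\'evy Processes with
Applications.} Springer, Berlin.

\bibitem{KP}
{\sc Kyprianou, A. E. and Palmowski, Z.} (2005).
A martingale review of some fluctuation theory for spectrally negative L\'evy
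processes. In {\em S\'eminaire de Probabilit\'es XXXVIII}, Lecture Notes in
Math.\ 1857, Springer, 16--29.

\bibitem{L}
{\sc Loeffen, R. L.} (2014).
On obtaining simple identities for overshoots of spectrally negative L\'evy
processes. arXiv:1410.5341.

\bibitem{MNS}
{\sc Mannersalo, P., Norros, I. and Salminen, P.} (2004).
A storage process with local time input.
{\em Queueing Systems} {\bf 46}, 557--577.

\bibitem{NY}
{\sc Nguyen-Ngoc, L. and Yor, M.} (2005).
Some martingales associated to reflected L\'evy processes.
In {\em S\'eminaire de Probabilit\'es XXXVIII}, Lecture Notes in Math.\ 1857,
Springer, 42--69.

\bibitem{P}
{\sc Pistorius, M. R.} (2005).
A potential-theoretical review of some exit problems of spectrally negative
L\'evy processes. In {\em S\'eminaire de Probabilit\'es XXXVIII}, Lecture Notes
in Math.\ 1857, Springer, 30--41.

\bibitem{R}
{\sc Rogers, L. C. G.} (1990).
The two-sided exit problem for spectrally positive L\'evy processes.
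{\em Adv. Appl. Probab.} {\bf 22}, 486--487.

\bibitem{S}
{\sc Suprun, V. N.} (1976).
Problem of destruction and resolvent of a terminating process with independent
increments. {\em Ukrainian Math. J.} {\bf 28}, 39--45.

\bibitem{T}
{\sc Tak\'acs, L.} (1967).
{\em Combinatorial Methods in the Theory of Stochastic Processes.}
Wiley, New York.

\end{thebibliography}

\end{document}
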